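\documentclass[11pt]{article}
\usepackage[margin=28mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ad}{\operatorname{ad}}
\newcommand{\id}{\operatorname{id}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\C}{\mathbb C}
\newcommand{\one}{\mathbf 1}
\newcommand{\TO}{\mathsf{TO}(H_0,T)}
\newcommand{\cTO}{\overline{\mathsf{TO}(H_0,T)}}
\newcommand{\hGA}{\mathbf{\Gamma}}
\newcommand{\gks}{\textsc{gksl}}

\theoremstyle{plain}
\newtheorem{lemma}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{Generators of Markovian Thermal Operations:\\
A Short Proof by Coin Tossing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
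For a finite-level system at temperature $T\in(0,\infty]$, vom Ende, Malvetti,
Dirr, and Schulte-Herbr\"uggen showed that every energy-conserving coupling to a
finite bath induces a \gks-generator whose semigroup lies in the closure of the
thermal operations. We give an elementary proof of their theorem in full
generality. The system meets fresh copies of the bath, and a zero-energy qubit in
each copy selects the sign of the coupling. A single collision is then described
by a cosine, and the theorem reduces to the limit $(1+x/N)^N\to e^x$. Neither Lie
semigroups nor convexity enter.

The construction approximates the semigroup at time $t$ by $N$ collisions with an
error of order $t^2/N$. We also show that, for three or more levels, these
generators and their limits do not exhaust the generators of semigroups in the
closure of the thermal operations.
\end{abstract}

\section{Introduction}

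In the resource theory of quantum thermodynamics one may couple a system to a
thermal bath, apply an energy-conserving unitary, and discard the bath again
\cite{Janzing00,Lostaglio19}. These \emph{thermal operations} carry no time
parameter, whereas Markovian dynamics is specified by a \gks-generator
\cite{GKS76,Lindblad76}. The two descriptions were linked by vom Ende, Malvetti,
Dirr, and Schulte-Herbr\"uggen \cite[Thm.~2]{EMDS23}: suitably weighted blocks of
any energy-conserving Hamiltonian of system and bath are the \gks-terms of a
semigroup in the closure of the thermal operations. Here we reprove this theorem
directly from the definitions.

There are two earlier approaches to compare with.
\begin{itemize}
\item[(1)] The original proof expands a Stinespring curve to second order
\cite{vE23} and then has to discard the first-order term. To this end it
identifies the Lie wedge of a closed semigroup with its tangent cone, determines
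the edge of this wedge, invokes convexity of the closure of the thermal
operations, and argues by contradiction with a separating functional
\cite[Props.~2 \& 3, Lem.~1, Cors.~1 \& 3]{EMDS23}.
\item[(2)] For non-trivial system Hamiltonians, Luo et al.~\cite{Luo26} recently
related three classes of generators: the covariant ones obeying quantum detailed
balance, those of energy-conserving collision models, and those of Markovian
thermal operations. They quote the above theorem (as their Lem.~9) and match its
generators with these classes. Recovering the theorem in this way requires their
structure theory of detailed-balance generators and their construction of a
collision model for each of them.
\end{itemize}

We keep the given bath and the given coupling, and let a fair coin choose the sign
of the latter. The coin is a thermal resource, and with it the first-order term
never arises. What remains is a Taylor expansion and Euler's limit.

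The ingredients are known, and our contribution is the short route through them.
Obtaining \gks-dynamics from $N$ collisions of strength $N^{-1/2}$ is the standard
limit of repeated interactions \cite{AP06,AJ07,Ciccarello22}. Using a degenerate
part of the bath as a source of randomness is the device behind the convexity
proof in \cite[App.~C]{LKJR15}. Random couplings of mean zero serve to remove
first-order terms in algorithms for preparing thermal states \cite{HW25,DZPL25}.
Finally, the second-order term is the one computed in \cite{vE23}.

\bigskip\noindent
{\bf Structure and Main Results.}
Sec.~\ref{sec:setting} fixes the setting (finite dimensions, $T\in(0,\infty]$) and
proves the two standard facts we need. Sec.~\ref{sec:main} states and proves the
theorem (Thm.~\ref{thm:main}), followed by a worked example. These two sections
contain the whole argument.

The rest is supplementary. Sec.~\ref{sec:error} turns the proof into an error
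bound (Cor.~\ref{cor:error}). Sec.~\ref{sec:converse} shows that the converse
conjectured in \cite{EMDS23} fails for three or more levels
(Prop.~\ref{prop:converse}). App.~A gives a brief proof of the reachability bound
of \cite{EMDS23} for the toy model with equidistant energies.

\section{Setting of Thermal Operations}\label{sec:setting}

Throughout we fix a Hermitian matrix $H_0\in\C^{n\times n}$ and a temperature
$T\in(0,\infty]$, where $1/\infty:=0$. We write $\ad_X:=[X,\,\cdot\,]$, so
$e^{-is\ad_X}=e^{-isX}(\cdot)e^{isX}$. A \emph{bath} is a Hermitian matrix
$H_B\in\C^{m\times m}$ of any finite size, and with it we associate
\[
W:=e^{-H_B/T},\qquad Z:=\tr W,\qquad H_{SB}:=H_0\otimes\one+\one\otimes H_B\,.
\]
An operator on $\C^n\otimes\C^m$ \emph{conserves energy} if it commutes with
$H_{SB}$. The set $\TO$ of \emph{thermal operations} consists of all maps
\begin{equation}\label{eq:TO}
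\rho\mapsto\frac1Z\tr_B\big(U(\rho\otimes W)U^\dagger\big)
\end{equation}
on $\C^{n\times n}$, where $H_B$ is a bath, $U$ is an energy-conserving unitary,
and $\tr_B$ is the partial trace over the bath. Its closure is denoted by $\cTO$.

\begin{lemma}\label{lem:product}
A product of thermal operations is a thermal operation.
\end{lemma}
\begin{proof}
Let $\Theta_1,\Theta_2$ come from baths $H_1,H_2$ and unitaries $U_1,U_2$. The
bath $H_1\otimes\one+\one\otimes H_2$ has the product of the two Gibbs states as
its Gibbs state. Extended by the identity on the other bath, $U_1$ and $U_2$ both
conserve the total energy, hence so does $U_2U_1$. As $U_2$ does not act on the
first bath, that bath may be traced out before $U_2$ is applied. Thus
\eqref{eq:TO} with $U=U_2U_1$ equals $\Theta_2\Theta_1$.
\end{proof}

\begin{lemma}[Euler's limit]\label{lem:euler}
If linear maps on a finite-dimensional space satisfy
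$X_N=\id+A/N+\mathcal O(N^{-2})$, then $X_N^N\to e^A$ as $N\to\infty$.
\end{lemma}
\begin{proof}
Set $Y_N:=e^{A/N}$. Then $X_N-Y_N=\mathcal O(N^{-2})$, and both maps have operator
norm at most $1+c/N$ for some constant $c$. Therefore
\begin{equation}\label{eq:telescope}
X_N^N-e^A=\sum_{k=0}^{N-1}X_N^k\,(X_N-Y_N)\,Y_N^{N-1-k}
\end{equation}
has norm at most $Ne^c\|X_N-Y_N\|\to0$.
\end{proof}

\section{Markovian Thermal Operations by Coin Tossing}\label{sec:main}

Given a bath $H_B=\sum_{j=1}^mE_j'|g_j\rangle\langle g_j|$ with any orthonormal
eigenbasis $(g_j)_{j=1}^m$, every operator $K$ on $\C^n\otimes\C^m$ splits into
$n\times n$ blocks\footnote{In \cite{EMDS23} our $K$ is called $H_{\mathsf{tot}}$,
and $K_{jk}$ is written $\tr_{|g_k\rangle\langle g_j|}(H_{\mathsf{tot}})$. The two
agree because $\tr((A\otimes|g_k\rangle\langle g_j|)K)=\tr(AK_{jk})$ for all
$A\in\C^{n\times n}$.}
via $K=\sum_{j,k}K_{jk}\otimes|g_j\rangle\langle g_k|$.

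\begin{thm}[{\cite[Thm.~2]{EMDS23}}]\label{thm:main}
Let $H_B$ be a bath, and let $K\in\C^{nm\times nm}$ and $H\in\C^{n\times n}$ be
Hermitian with $[K,H_{SB}]=0$ and $[H,H_0]=0$. Define
$V_{jk}:=e^{-E_k'/(2T)}K_{jk}$ and $L:=-i\ad_H-\hGA$, where
\[
\hGA(\rho):=\sum_{j,k=1}^m\Big(\tfrac12\big(V_{jk}^\dagger V_{jk}\,\rho
+\rho\,V_{jk}^\dagger V_{jk}\big)-V_{jk}\,\rho\,V_{jk}^\dagger\Big)\,.
\]
Then the solution of $\dot\Phi(t)=L\Phi(t)$, $\Phi(0)=\id$, that is, the
continuous one-parameter semigroup $(e^{tL})_{t\ge0}$, lies in $\cTO$.
\end{thm}

\begin{proof}
\emph{Step 1: One collision.} For $h\ge0$ the two unitaries
\[
U_\pm:=(e^{-ihH}\otimes\one)\,e^{\pm i\sqrt{Zh}\,K}
\]
conserve energy. Now double the bath to $H_B\oplus H_B$. Its Gibbs state is
$(W\oplus W)/(2Z)$, and $U_+\oplus U_-$ commutes with the new total energy
$H_{SB}\oplus H_{SB}$. So by \eqref{eq:TO}
\begin{equation}\label{eq:cos}
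\begin{split}
\Psi_h(\rho)&:=\frac1{2Z}\sum_\pm\tr_B\big(U_\pm(\rho\otimes W)U_\pm^\dagger\big)\\
&\phantom{:}=e^{-ih\ad_H}\Big(\frac1Z\tr_B\big(
\cos(\sqrt{Zh}\,\ad_K)(\rho\otimes W)\big)\Big)
\end{split}
\end{equation}
defines a thermal operation.

\smallskip\noindent
\emph{Step 2: Its expansion.} Since $K_{kj}=K_{jk}^\dagger$ and
$Wg_k=e^{-E_k'/T}g_k$, multiplying blocks gives
\begin{align*}
\tr_B\big(K(\rho\otimes W)K\big)&=\sum_{j,k}e^{-E_k'/T}K_{jk}\,\rho\,K_{kj}
=\sum_{j,k}V_{jk}\,\rho\,V_{jk}^\dagger\,,\\
\tr_B\big(K^2(\rho\otimes W)\big)&=\sum_{j,k}e^{-E_k'/T}K_{kj}K_{jk}\,\rho
=\sum_{j,k}V_{jk}^\dagger V_{jk}\,\rho\,,
\end{align*}
and likewise $\tr_B((\rho\otimes W)K^2)=\sum_{j,k}\rho\,V_{jk}^\dagger V_{jk}$. In
other words $\hGA(\rho)=\frac12\tr_B(\ad_K^2(\rho\otimes W))$. Inserting
$\cos x=1-\frac12x^2+\mathcal O(x^4)$ into \eqref{eq:cos} we obtain
\[
\Psi_h=(\id-ih\ad_H)(\id-h\hGA)+\mathcal O(h^2)=\id+hL+\mathcal O(h^2)\,.
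\]

\noindent
\emph{Step 3: Many collisions.} For every $t\ge0$ the maps $\Psi_{t/N}^N$ are
thermal operations by Lem.~\ref{lem:product}, and they converge to $e^{tL}$ by
Lem.~\ref{lem:euler}.
\end{proof}

\begin{remark}
The doubled bath is the original one plus a qubit with zero Hamiltonian, whose
Gibbs state is a fair coin at every temperature. Without it, a collision contains
the term $\pm i\sqrt{Zh}\,\ad_M$ with the bath mean
$M:=\tr_B(K(\one\otimes W))/Z$. Derivations of the collision limit commonly assume
$M=0$, which Thm.~\ref{thm:main} does not. Passing to $K-M\otimes\one$ is no
remedy by itself, as this turns $\hGA$ into $\hGA-\frac Z2\ad_M^2$. The coin
cancels the unwanted term and leaves $\hGA$ unchanged.
\end{remark}

\subsection{Worked Example: Dephasing a Qubit}

Take $H_0=K=\diag(1,-1)$, $H=0$, and the trivial bath $m=1$, $H_B=0$. Then
$e^{tL}$ fixes the diagonal of $\rho$ and multiplies $\rho_{12}$ by $e^{-2t}$. If
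all $N$ collisions used the same sign, $\rho_{12}$ would merely acquire the phase
$e^{\pm2i\sqrt{Nt}}$, which does not converge for $t>0$. With the coin the phase
performs a random walk, and by \eqref{eq:cos} the factor becomes
\[
\cos^N\big(2\sqrt{t/N}\,\big)
=e^{-2t}\Big(1-\frac{4t^2}{3N}+\mathcal O(N^{-2})\Big)\,.
\]

\subsection{Rate of Approximation}\label{sec:error}

The order $1/N$ seen in the example is an upper bound in general. Let $\|\cdot\|$
be the operator norm induced by the trace norm, and let $\|\cdot\|_\infty$ be the
spectral norm of a matrix.

\begin{corollary}\label{cor:error}
In the setting of Thm.~\ref{thm:main} let
$\kappa:=2\|H\|_\infty+2Z\|K\|_\infty^2$. For all $t\ge0$ and $N\in\mathbb N$ the
thermal operation $\Psi_{t/N}^N$, whose bath has dimension $(2m)^N$, satisfies
$\|\Psi_{t/N}^N-e^{tL}\|\le\kappa^2t^2/N$.
\end{corollary}
\begin{proof}
Unitary conjugations, $\tr_B$, and $\rho\mapsto\rho\otimes W/Z$ are contractions.
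Hence so are all elements of $\cTO$, including $e^{sL}$ for $s\ge0$. Write
\eqref{eq:cos} as $\Psi_h=e^{hA}R_h$ with $A:=-i\ad_H$, and set
$a:=2\|H\|_\infty\ge\|A\|$ and $b:=2Z\|K\|_\infty^2\ge\|\hGA\|$. The $k$-th
derivative of $s\mapsto\cos(s\sqrt Z\ad_K)$ has norm at most $(2b)^{k/2}$. So
$\|R_h\|\le1$, and Taylor's formula gives $\|R_h-\id\|\le hb$ as well as
$\|R_h-\id+h\hGA\|\le h^2b^2/6$. Consequently
\[
\Psi_h-\id-hL=(e^{hA}-\id-hA)R_h+hA(R_h-\id)+(R_h-\id+h\hGA)
\]
has norm at most $h^2(a^2/2+ab+b^2/6)\le h^2\kappa^2/2$. Again by Taylor's
formula, $\|e^{hL}-\id-hL\|\le h^2\kappa^2/2$. Thus
$\|\Psi_h-e^{hL}\|\le h^2\kappa^2$, and \eqref{eq:telescope} with $h=t/N$ yields
the claim.
\end{proof}

\section{The Converse beyond Qubits}\label{sec:converse}

The \emph{Lie wedge} of $\cTO$ is the set of all $L$ such that $e^{tL}\in\cTO$ for
every $t\ge0$. According to \cite[Conj.~1]{EMDS23}, it should equal the closure of
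the set of generators from Thm.~\ref{thm:main}. Detailed balance is an obstruction
to this. Our example combines the cyclic shift of \cite{FU07}, which violates
detailed balance, with a cyclic permutation inside an energy shell as in
\cite[Ex.~7]{vE22}.

\begin{proposition}\label{prop:converse}
Let $n\ge3$. For every $H_0$ and every $T\in(0,\infty]$, the Lie wedge of $\cTO$
contains an element which is not a limit of generators from Thm.~\ref{thm:main}.
\end{proposition}
\begin{proof}
Write $H_0=\sum_aE_a|e_a\rangle\langle e_a|$ in an orthonormal basis, and for
$a\ne b$ consider the rates
$r_{ab}(L):=\langle e_a,L(|e_b\rangle\langle e_b|)e_a\rangle$. For $L$ as in
Thm.~\ref{thm:main} only the terms $V_{jk}(\cdot)V_{jk}^\dagger$ contribute, so
\[
e^{-E_b/T}r_{ab}(L)=\sum_{j,k}e^{-(E_b+E_k')/T}
\big|\langle e_a\otimes g_j,K(e_b\otimes g_k)\rangle\big|^2\,.
\]
By energy conservation a summand vanishes unless $E_b+E_k'=E_a+E_j'$. As $K$ is
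Hermitian, it follows that
\begin{equation}\label{eq:DB}
e^{-E_b/T}r_{ab}(L)=e^{-E_a/T}r_{ba}(L)\,,
\end{equation}
and this identity passes to limits.

Now choose the bath $H_B:=-H_0$, so that all vectors $e_a\otimes e_a$ have total
energy zero. Let $U$ map
$e_1\otimes e_1\mapsto e_2\otimes e_2\mapsto e_3\otimes e_3\mapsto e_1\otimes e_1$
and fix the other vectors $e_a\otimes e_b$. Let $\Theta$ be the resulting thermal
operation and $L:=\Theta-\id$. Then $r_{21}(L)=e^{E_1/T}/Z>0$ and $r_{12}(L)=0$,
which violates \eqref{eq:DB}.

To see that $L$ is in the Lie wedge, replace the coin of Step~1 by a die: take the
direct sum of $q$ copies of the bath, and apply $U$ on $p$ of them and $\one$ on
the others. This shows $\id+\frac pqL\in\TO$ for all integers $0\le p\le q$,
$q\geq1$. By Lems.~\ref{lem:product} and \ref{lem:euler},
$e^{tL}=\lim_N(\id+tL/N)^N$ lies in $\cTO$ for rational $t\ge0$, and by continuity
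for all $t\ge0$.
\end{proof}

\begin{remark}
In \cite{Luo26} the conjecture is stated to hold in the framework adopted there,
for non-trivial Hamiltonians and continuous time-dependent generators. In view of
Prop.~\ref{prop:converse}, that statement cannot be read as one about the Lie
wedge of $\cTO$ as defined in \cite{EMDS23} and above. We do not examine here how
the two notions of Markovian thermal operation differ.
\end{remark}

\section{Conclusions}

The generator theorem of \cite{EMDS23} follows from three elementary observations:
a thermal bath can toss a fair coin, the coupling averaged over both signs has the
desired dissipator as its leading term, and thermal operations can be composed.
The argument covers all finite dimensions and all $T\in(0,\infty]$, with no
condition on the spectrum of $H_0$ or on the bath mean of the coupling. It also
exhibits the approximating thermal operations explicitly.

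\section{Outlook}

The bath in Cor.~\ref{cor:error} grows exponentially in the number of collisions,
and one may ask for the smallest bath which achieves a prescribed accuracy.
Moreover, Prop.~\ref{prop:converse} calls for an intrinsic description of the Lie
wedge of $\cTO$ for $n\ge3$, which has to allow for stationary currents around
cycles of energy levels.

\section*{Appendix A: The Reachability Bound for the Toy Model}

Euler's limit also yields the upper bound on reachable sets in
\cite[Thm.~7]{EMDS23}. Let $H_0$ have $n\ge2$ equidistant eigenvalues in
increasing order, and let $T\in(0,\infty]$. Then the Gibbs vector $d$ is
proportional to $(1,\alpha,\dots,\alpha^{n-1})$ for some $\alpha\in(0,1]$. The toy
model acts on probability vectors in $\mathbb R^n$ by interleaving arbitrary
permutations with the flow $(e^{-tB})_{t\ge0}$, where
\[
-Bx=\sum_{k=1}^{n-1}c_k\,(x_{k+1}-\alpha x_k)(e_k-e_{k+1})\,,\qquad
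c_k:=\frac{k(n-k)}{1+\alpha}\,.
\]
We use the classical description of majorisation \cite{MOA11}: if
$z_1\ge\dots\ge z_n$, then $M(z):=\conv\{\pi z:\pi\in S_n\}$ consists of all
$x\prec z$, that is, of all $x$ with $\sum_ix_i=\sum_iz_i$ and
\begin{equation}\label{eq:maj}
\sum_{i\in S}x_i\le z_1+\dots+z_{|S|}\quad
\text{for all }\emptyset\ne S\subsetneq\{1,\dots,n\}\,.
\end{equation}

\begin{thm}[{\cite[Thm.~7]{EMDS23}}]
In the above setting let $x_0\prec z$ be probability vectors, and suppose that one
permutation sorts both $d$ and $(z_k/d_k)_{k=1}^n$ decreasingly. Then the closure
of the reachable set of $x_0$ lies in $M(z)$. If all entries of $x_0$ are
positive, then there is such a $z$ with positive entries.
\end{thm}
\begin{proof}
For $\alpha<1$ the hypothesis says that $z_{k+1}\le\alpha z_k$ for all $k$. For
$\alpha=1$ we achieve this by sorting $z$. As $M(z)$ is closed, is invariant under
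permutations, and contains $x_0$, it suffices to show
$e^{-tB}M(z)\subseteq M(z)$.

Let $x=\pi z$, and let $S$ give equality in \eqref{eq:maj}. Then $S$ carries the
$|S|$ largest entries of $x$, so $x_j\le\alpha x_i$ whenever $i\in S$ and
$j\notin S$. Only pairs $\{k,k+1\}$ with exactly one element in $S$ contribute to
$\sum_{i\in S}(-Bx)_i$. The contribution is $c_k(x_{k+1}-\alpha x_k)\le0$ if
$k\in S$, and $c_k(\alpha x_k-x_{k+1})\le0$ if $k+1\in S$. For all small $h>0$ the
vector $x-hBx$ thus obeys the constraints which are tight at $x$, and by
continuity also the others. Its entries still sum to one. Since there are finitely
many $\pi$, we get $(\one-hB)M(z)\subseteq M(z)$ for all small $h>0$, and
Lem.~\ref{lem:euler} gives the claim.

Finally, if $\varepsilon:=\min\{\alpha,\min_i(x_0)_i\}>0$, let $z$ be proportional
to $(1,\varepsilon,\dots,\varepsilon^{n-1})$. Then $z_{k+1}\le\alpha z_k$.
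Moreover $x_0\prec z$, because any $n-1$ entries of $x_0$ sum to at most
$1-\varepsilon\le z_1$.
\end{proof}

Testing an Euler step at the extreme points is the strategy of
\cite[Thm.~3]{DES19}, which \cite{EMDS23} follows as well. The only changes are
that single pairs replace the block decomposition of \cite{DES19}, and that an
explicit (in general cruder) vector $z$ replaces the extreme point of the
$d$-majorisation polytope used in \cite{EMDS23}.

\end{document}
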